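# Finding MDL Tree Cuts Without Traversing the Thesaurus

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of finding the tree cut model of minimum description length. For a thesaurus with $N$ nouns and a sample of size $m$, the algorithm of Li & Abe takes $O(N+m)$ time under its best known analysis, and it must be rerun whenever the sample changes. We show that the same model can be found, exactly and deterministically, without traversing the thesaurus. After linear preprocessing, any sample can be generalized in $O(m+m\log N/\log m)$ time, which is optimal. On a thesaurus of depth $D$, the model can be maintained in $O((D+\log N)\log N)$ amortized time per added observation. Under arbitrary additions and deletions, $\tilde O(\sqrt N+N^{1/4}\sqrt D)$ amortized time suffices, which is sublinear on every thesaurus. Lowering the exponent $1/2$, even at depth four, would yield a truly subcubic algorithm for online matrix multiplication.

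**Keywords:** Case Frame, Tree Cut Model, MDL Principle, Tree Pruning, Dynamic Algorithms

## 1 Introduction

We consider the problem of generalizing the nouns observed in a case slot to classes in a thesaurus. Li & Abe cast this as the selection of a *tree cut model* by the MDL principle. They proved that their algorithm Find-MDL returns an optimal model in $O(N\times m)$ time (Li & Abe 95). The bound was later sharpened to $O(N)$ once the frequencies have been counted (Li & Abe 98; Li 98), and we know of no better one.

Linear time cannot be improved if a thesaurus is read for the sake of a single sample. In lexical acquisition, however, one thesaurus serves many slots, most of which have few observations, and the samples change as text is added or withdrawn. The purpose of this paper is to remove the cost of $N$ per slot and per change while leaving the criterion exactly as it is.

Table 1 summarizes the results. Throughout, $\tilde O$ hides factors polylogarithmic in $N$.

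| Task | Running Find-MDL | This paper, after preprocessing |
|---|---|---|
| Generalize one sample | $O(N+m)$ | $O(m+m\log N/\log m)$, optimal |
| Add one observation | $O(N)$ | $O((D+\log N)\log N)$ amortized |
| Add or delete one observation | $O(N)$ | $\tilde O(\sqrt N+N^{1/4}\sqrt D)$ amortized |

Table 1: Time needed to obtain the exact MDL model

## 2 The Problem Setting

### 2.1 Tree Cuts and Their Description Length

A thesaurus $T$ is a rooted tree of depth $D$ whose $N\ge2$ leaves are nouns. We assume that every internal node has at least two children, since a node with one child names the same class as that child. A *cut* is a set of nodes whose leaf sets partition the nouns.

Let $n_v$ be the number of nouns under $v$, and let $f_v$ be the number of observations under $v$. The model of a cut $\Gamma$ gives probability $f_v/(mn_v)$ to each noun under $v\in\Gamma$. Put

$$c_v=f_v\ln\frac{n_v}{f_v},\qquad \lambda_m=\frac12\ln m,\qquad L(\Gamma,\lambda)=\sum_{v\in\Gamma}(c_v+\lambda),$$

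with $c_v=0$ if $f_v=0$, and $\lambda_m=0$ if $m\le1$. We call $\lambda$ the *penalty* and $L$ the *cost*.

Measured in nats, the description length of (Li & Abe 95) is $L(\Gamma,\lambda_m)+m\ln m-\lambda_m$ plus a constant depending only on $T$. We therefore call $\Gamma$ *optimal* if it minimizes $L(\Gamma,\lambda_m)$.

Let $F_v(\lambda)$ be the least cost of a cut of the subtree at $v$. Find-MDL evaluates

$$F_v(\lambda)=\min\Big\{c_v+\lambda,\ \sum_{u\text{ child of }v}F_u(\lambda)\Big\}\tag{1}$$

at every node, the second entry being absent at a leaf. As in the analysis of Find-MDL, we charge unit time for arithmetic operations, comparisons and logarithms.

### 2.2 The Recomputation Problem

An *update* adds or deletes one observation. It changes $c_v$ on only one path, but it changes the penalty everywhere.

For example, in the data for 'fly' in (Li & Abe 95), splitting ANIMAL into BIRD and INSECT saves 1.68 bits and costs $\frac12\log_2 10=1.66$ bits. Suppose that ANIMAL is part of a larger thesaurus and that an eleventh observation falls outside it. The split now costs 1.73 bits, so the best cut of this untouched subtree changes.

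Earlier work mostly treats the two kinds of change separately. For fixed data, (1) is cost-complexity pruning, whose solutions are nested in $\lambda$ (Breiman et al. 84). Such parametric subtree problems can be solved for all $\lambda$ in $O(N\log N)$ time (Carlson & Eppstein 06). For a fixed penalty or prior, it suffices to recompute one path, as in (Willems et al. 95; Helmbold & Schapire 97).

The closest work that we know of is the on-line computation of context tree estimators in (Csiszár & Talata 06), where the BIC penalty is modified so that it changes only occasionally. Dynamic decision trees have also been studied, with approximate guarantees on individual splits (Bressan et al. 23).

One update can change $\Theta(N)$ classes, so the cut has to be held implicitly. We say that a data structure *maintains the MDL model* if after every update it holds an optimal cut $\Gamma$ and can

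- report the size and cost of $\Gamma$ in $\tilde O(1)$ time;
- report the class and probability of any noun in $\tilde O(1)$ time (a *class query*);
- list $\Gamma$ in $\tilde O(|\Gamma|)$ time.

## 3 Faster Generalization Methods

### 3.1 Generalizing a Given Sample

Call $v$ *observed* if $f_v>0$. When $\lambda>0$, an unobserved node has $F_v=\lambda$ and need not be entered. This alone is not enough, since the number of observed nodes can be of order $\min\{N,mD\}$.

We divide the observed nodes into *chains*. A chain $u_1,\dots,u_r$ is a maximal downward path in which each node but the last has exactly one observed child. Its nodes share one count $f$. Each step down the chain costs at least one more class, while the entire descent saves only $f\ln(n_{u_1}/n_{u_r})$. Hence only the top of the chain has to be examined.

```
algorithm Find-Sparse(S)
1. sort S in leaf order and find the two ends of every chain
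2. for each chain u_1,...,u_r with count f, from the bottom up:
3.     evaluate cutting at u_i, for i <= min{r, 1 + f ln(n(u_1)/n(u_r))/lambda}
4.     if u_r is not a leaf, evaluate cutting below u_r
5.     record the best choice
6. output the cut by following the recorded choices
```

Figure 1: The algorithm Find-Sparse

The following proposition is proved in Appendix A.

**Proposition 1** *After $O(N)$ preprocessing of $T$, Find-Sparse outputs a tree cut model of minimum description length for any sample of size $m\ge2$ in time $O(m+m\log N/\log m)$. For all $m$ and $N$, this is optimal in the worst case among algorithms that read the sample and write out the cut, whatever their preprocessing.*

The bound is always $O(N+m)$. It is $O(m)$ whenever $m\ge N^\delta$ for a fixed $\delta>0$.

### 3.2 Generalizing a Growing Sample

When observations are only added, the penalty only rises. We rearrange (1) into a tree of comparisons of height $O(\log N)$, in which a rising penalty can reverse each comparison in just one direction. An update can reset only $O(D+\log N)$ comparisons, and it pays for their later reversal. The method also tolerates a limited amount of shrinking. The details are in Appendices B and C.

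**Proposition 2** *Suppose that the sample starts empty and that its size never falls more than a given integer $\Delta\ge0$ below its largest earlier value. After $O(N\log N+\Delta N)$ preprocessing, the MDL model can be maintained in $O((\Delta+1)(D+\log N)\log N)$ amortized time per update.*

A growing sample has $\Delta=0$ and a sliding window has $\Delta=1$. On a thesaurus of logarithmic depth, we thus obtain the optimal models of *all $m$ prefixes* of a sample in $O(N\log N+m\log^2N)$ time. Running Find-MDL on each prefix takes $\Theta(Nm)$.

### 3.3 Generalizing under Arbitrary Updates

With unrestricted deletions, the penalty can cross the same thresholds repeatedly. Over $w$ updates, however, it stays within a known set of at most $2w+1$ values, and we keep compressed solutions for all of them.

Deep thesauri raise a further difficulty, because an update changes $c_v$ nonlinearly at up to $D+1$ nodes. For short stretches of a path, we precompute the best choice as a function of both the penalty and the number of observations added below the stretch. Appendix D proves the resulting bound.

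**Proposition 3** *After $\tilde O(N+D\sqrt N)$ preprocessing of $T$ and the initial counts, the MDL model can be maintained under arbitrary updates in $\tilde O(\sqrt N+N^{1/4}\sqrt D)$ amortized time per update. This is $\tilde O(\sqrt N)$ if $D\le\sqrt N$, and $\tilde O(N^{3/4})$ on every thesaurus.*

### 3.4 Deletion and Matrix Multiplication

The gap between Propositions 2 and 3 on shallow thesauri is explained by the following result, proved in Appendix E.

**Proposition 4** *Let $0<\varepsilon<1/2$. Suppose that, on thesauri of depth four with samples of size at most $N$, any $k$ updates and class queries can be served online in total time $N^{O(1)}+O(kN^{1/2-\varepsilon})$. Then for some $\delta>0$, an $n\times n$ zero-one matrix can be multiplied over the integers by $n$ zero-one vectors, presented online, in total time $O(n^{3-\delta})$. This holds even if queries are answered from cuts whose cost is only within $N^{-4}$ of the optimum.*

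Online matrix-vector multiplication was proposed as a source of hardness in (Henzinger et al. 15). Several related hypotheses have recently been refuted (Alman & Vassilevska Williams 26), and we state Proposition 4 only as a reduction. It shows that any method with an exponent below $1/2$ is itself a fast matrix multiplication algorithm.

## 4 Conclusions

We have given methods for finding MDL tree cuts that have three properties: (1) they optimize the original criterion exactly; (2) they generalize a sample in optimal time once the thesaurus has been preprocessed; (3) they follow a changing sample in sublinear time per update, and in polylogarithmic time for a growing sample on a shallow thesaurus.

We have not proved unconditional lower bounds for the update times, and we do not know whether $\tilde O(\sqrt N)$ is attainable when $D$ is much larger than $\sqrt N$. We have not evaluated the methods experimentally.

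## A Proof of Proposition 1

**Preprocessing.** We record the leaf order and, for every node $v$, its depth, its number of children $d_v$, the number $n_v$, and the sum of $d_u-1$ over its proper ancestors $u$. Lowest common ancestors and ancestors at a given depth can be found in $O(1)$ time after $O(N)$ preprocessing (Bender & Farach-Colton 00; 04).

**Finding the chains.** Radix sort in base $m$ orders the sample in $O(m+m\log N/\log m)$ time. The lower ends of the chains are the observed leaves and the lowest common ancestors of consecutive observed leaves. There are fewer than $2m$ of them, and one pass with a stack links each to the nearest such proper ancestor. Any node of any chain is then accessible in $O(1)$ time.

**Correctness.** Write $\lambda=\lambda_m>0$. For a chain with count $f$, let $\kappa_i=\sum_{k<i}(d_{u_k}-1)$. This is the number of unobserved subtrees passed on the way to $u_i$. It is available in $O(1)$ time, and $\kappa_i\ge i-1$. Unrolling (1) gives

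$$F_{u_1}=\min\Big\{\min_{i\le r}\Big(f\ln\frac{n_{u_i}}f+(\kappa_i+1)\lambda\Big),\ \ \kappa_r\lambda+\sum_{u\text{ child of }u_r}F_u\Big\},$$

where the last entry is absent if $u_r$ is a leaf. In that entry, each observed child begins a chain that has already been processed, and the other children contribute $\lambda$ each.

Choice $i$ is strictly better than choice 1 only if

$$(i-1)\lambda\le\kappa_i\lambda<f\ln(n_{u_1}/n_{u_i})\le f\ln(n_{u_1}/n_{u_r}).$$

The choices omitted in line 3 are therefore unnecessary.

**Running time.** The chains above any one observation are disjoint parts of its path to the root, so their values of $\ln(n_{u_1}/n_{u_r})$ sum to at most $\ln N$. Summing over the observations gives

$$\sum_{\text{chains}}f\ln(n_{u_1}/n_{u_r})\le m\ln N.$$

Lines 2–5 thus take $O(m+m\ln N/\lambda)$ time.

Every cut has $\sum_{v\in\Gamma}c_v\ge-m\ln m$, and the root alone costs $m\ln N-m\ln m+\lambda$. An optimal cut therefore satisfies $(|\Gamma|-1)\lambda\le m\ln N$. Line 6 takes $O(|\Gamma|)$ time, since every node it expands has at least two children.

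**Optimality.** Reading the sample takes $\Omega(m)$ time, which settles the case $m\ge N$. For $m<N$, let $k=\min\{N,1+\lfloor m\ln N/\ln m\rfloor\}$. Since $m\ln N/\ln m=O(N)$, we have $k=\Omega(m\log N/\log m)$.

Give the root $k$ children, one of which is a leaf carrying the whole sample. Splitting the root saves $m\ln N$ and costs $(k-1)\lambda\le\frac12m\ln N$. Every optimal cut thus has at least $k$ classes. □

## B A Balanced Form of the Recursion

We use heavy paths (Sleator & Tarjan 83), in a manner that is standard for dynamic computations on trees. Join each internal node to a child with the most nouns, and call its other children *light*. This divides $T$ into *heavy paths* $v_1,\dots,v_s$, each ending at a leaf. A path from the root passes through at most $\log_2N$ light children.

For positive weights $\omega_i$ with sum $W$, there is an ordered binary tree whose $i$th leaf has depth at most $\log_2(W/\omega_i)+2$ (Gilbert & Moore 59). We use such trees in two ways.

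- Over the positions $1,\dots,s$ of each heavy path, we use weights $n_{v_i}-n_{v_{i+1}}$, with weight 1 for $i=s$. The nodes of this tree are intervals of positions, called *segments*. A segment $x$ with more than one position has an upper half $x^+$ and a lower half $x^-$.
- Below each position $i<s$, we place a tree over the light children $u$ of $v_i$, with weights $n_u$. Its internal nodes are *sum nodes*. Its leaf for $u$ is identified with the root segment of the heavy path starting at $u$.

The result is a tree $H$ with $O(N)$ nodes, whose leaves are the nouns. It can be built in $O(N\log N)$ time. The depth bounds telescope, so its height is $O(\log N)$. If $\omega(x)$ is the number of nouns below $x$ in $H$, then

$$\sum_x\omega(x)=O(N\log N).\tag{2}$$

A sum node represents the sum of $F_u$ over its light children $u$. Let $B_i$ be the sum of $F_u$ over all light children of $v_i$, so that $B_s=0$. For a segment $x$, define

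$$g_i=c_{v_i}+\lambda+\sum_{k\in x,\ k<i}B_k\quad(i\in x),\qquad A_x=\min_{i\in x}g_i,\qquad B_x=\sum_{i\in x}B_i.$$

By (1), the root segment of a heavy path has $A_x=F_{v_1}$. Moreover,

$$B_x=B_{x^+}+B_{x^-},\qquad A_x=\min\{A_{x^+},\ B_{x^+}+A_{x^-}\}.\tag{3}$$

As a function of $\lambda\in\mathbb R$, each of these quantities is a minimum of finitely many lines, whose slopes count classes. For $i<s$, all slopes of $B_i$ are at least 1.

**Lemma 1** *There is a number $\theta_x$, determined by the counts, such that $A_{x^+}\le B_{x^+}+A_{x^-}$ if and only if $\lambda\ge\theta_x$.*

*Proof.* The right side minus the left is $\max_{i\in x^+}\min_{j\in x^-}(g_j-g_i)$. Each $g_j-g_i=c_{v_j}-c_{v_i}+\sum_{i\le k<j}B_k$ is continuous and increases with slope at least 1. The same is then true of the whole expression. □

Consider an update at a noun $a$. Call a segment *shifted* if it is not an $H$-ancestor of $a$ but all of its nodes $v_i$ are $T$-ancestors of $a$. Call a node of $H$ *affected* if it is shifted or is an $H$-ancestor of $a$, including $a$ itself.

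**Lemma 2** *Only the functions at affected nodes change, and at a shifted segment $B_x$ does not change. There are $O(D+\log N)$ affected nodes, and the parent of an affected node is affected.*

*Proof.* The function $F_u$ changes only if $a$ lies under $u$. Suppose that the path to $a$ follows a heavy path through positions $1,\dots,p$. On that heavy path, only $c_{v_1},\dots,c_{v_p}$ and $B_p$ can change. Segments containing $p$ are $H$-ancestors of $a$, and segments below $p$ are unchanged. The at most $2(p-1)$ segments above $p$ are shifted, and the parent of each is shifted or contains $p$. Finally, the numbers $p-1$ sum to at most $D$. □

**Answering queries.** It suffices to know, for each root segment, a position $i$ attaining $A_x$ and the corresponding line. The line at the root of $H$ gives the size and cost of the cut.

To classify $a$, we inspect from the top the $O(\log N)$ heavy paths leading to it, and return $v_i$ on the first one with $i\le p$. To list the cut, we output $v_i$ and recurse into the light children of $v_1,\dots,v_{i-1}$. A balanced tree of partial sums over the leaf order supplies any $f_v$ in $O(\log N)$ time.

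## C Proof of Proposition 2

We run a kinetic tournament (Basch et al. 99) on $H$, with the penalty in the role of time. We first treat changes of counts and increases of $\lambda$ as separate operations.

Each node stores one line for each of its functions, as follows.

- A single position $i$ stores $c_{v_i}+\lambda$ for $A$, together with the count $f_{v_i}$.
- A sum is represented by the sum of the lines stored for its terms.
- A longer segment forms the two candidate lines in (3). It stores the one that is smaller at the current $\lambda$, preferring the first on ties, together with the winning position.

Call a segment *open* if it chooses the second candidate. Its *key* is then the value of $\lambda$ at which its two candidate lines meet. Each node also stores the least key at or below it, or $\infty$ if there is none. A node can be recomputed from its children in $O(1)$ time.

When all nodes obey these rules, induction shows that the stored lines have the correct values at the current $\lambda$. By Lemma 1, $x$ is then open exactly when $\lambda<\theta_x$.

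The second candidate always has the larger slope. Indeed, if $i$ wins in $x^+$, the first has slope $1+\sum_{k\in x^+,k<i}\operatorname{slope}(B_k)\le\operatorname{slope}(B_{x^+})$, whereas the second has slope at least $\operatorname{slope}(B_{x^+})+1$. Hence, as long as its candidates are unchanged and $\lambda$ rises, a closed segment stays closed, and an open one closes when $\lambda$ reaches its key.

**Changing a count.** We recompute the affected nodes from the bottom up. By Lemma 2, this takes $O(D+\log N)$ time and opens $O(D+\log N)$ segments.

**Raising the penalty to $\lambda'$.** Starting at the root of $H$, we return at once from any node whose least key exceeds $\lambda'$. At any other node, we process its children and then recompute it. The skipped subtrees remain correct by the observation on slopes.

Every recomputed node has, at or below it, a segment with key at most $\lambda'$ and with no such key strictly below it. The candidates of that segment do not change, so it closes. Since $H$ has height $O(\log N)$, the operation takes $O(1+k\log N)$ time, where $k$ is the number of segments that close. No segment opens, because the numbers $\theta_x$ are unchanged.

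**Total time.** For the empty sample with $\lambda=0$, no segment is open. There are therefore no more closings than openings, and the amortized time is $O((D+\log N)\log N)$ per update.

Finally, let $m^*$ be the largest sample size so far. We keep $\Delta+1$ copies of the structure, all with the current counts, where copy $j\in\{0,\dots,\Delta\}$ has penalty $\lambda_{m^*-j}$. None of these penalties ever decreases, and copy $m^*-m$ holds the MDL model. □

## D Proof of Proposition 3

Set $\ell=\lceil D^{1/2}N^{-1/4}\rceil$ and $w=\lceil\ell\sqrt N\rceil$. We divide the updates into *phases* of length $w$ and rebuild the structure at the start of each phase. If a phase begins with sample size $m_0$, its penalties lie in $\Lambda=\{\lambda_j:|j-m_0|\le w\}$.

### D.1 Tables and Selectors

A *table* for a minimum of lines assigns to each $\lambda\in\Lambda$ a line attaining the minimum. The slopes are nonincreasing along $\Lambda$, and two assigned lines of equal slope coincide. We store a table as a list of *runs* of equal lines.

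We keep tables for every $B_x$, for every sum node, and for $A_x$ at root segments. The slopes in a table at $x$ are integers in $[0,\omega(x)]$, so it has at most $\min\{2w+1,\omega(x)+1\}$ runs. The table of a sum is always formed by adding the tables of its terms.

A *selector* for a segment $x$ with two halves decides in $\tilde O(1)$ time whether a given $\lambda\in\Lambda$ satisfies $\lambda\ge\theta_x$. Given the selectors and the $B$ tables, one descent through (3) finds the winning position and the line of $A_x$ at $\lambda$ in $\tilde O(1)$ time. Once the descendants of $x$ are up to date, we can therefore do two things.

1. We can construct an *explicit selector*, namely the least element of $\Lambda\cup\{\infty\}$ that is at least $\theta_x$. By Lemma 1, binary search finds it in $\tilde O(1)$ time.
2. We can construct the tables at $x$ in $\tilde O(\min\{w,\omega(x)\})$ time. For a sum we merge lists. For $A_x$ we locate the end of each run by binary search.

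### D.2 Selectors That Survive Updates

Call a segment *frozen* if it has at most $\ell$ positions and no noun below it in $H$ has been updated in the current phase.

In a frozen segment, every $B_i$ is unchanged. All its counts have moved from their initial values $f_i^0$ by the same integer $t$. This integer lies in the interval $I\subseteq[-w,w]$ on which all $f_i^0+t$ are nonnegative.

Fix a run of the table of $B_x$. The slopes of the $B_i$ are nonincreasing and their sum is constant on this run, so each $B_i$ is a single line there. On this run we can thus write

$$g_i=h_i(t)+C_i+k_i\lambda,\qquad h_i(t)=(f_i^0+t)\ln\frac{n_{v_i}}{f_i^0+t},\tag{4}$$

with constants $C_i$ and strictly increasing slopes $k_i$. For $i\in x^+$ and $j\in x^-$, put

$$\tau_{ij}(t)=\frac{h_i(t)+C_i-h_j(t)-C_j}{k_j-k_i},\qquad \tau(t)=\min_{i\in x^+}\max_{j\in x^-}\tau_{ij}(t).$$

We have $g_i\le g_j$ exactly when $\lambda\ge\tau_{ij}(t)$. For $\lambda$ in the run, it follows that $\lambda\ge\theta_x$ exactly when $\lambda\ge\tau(t)$.

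**Lemma 3** *In $\tilde O(\ell^2)$ time, we can divide the integers of $I$ into intervals and find for each interval a pair $(i,j)$ with $\tau=\tau_{ij}$ on it.*

*Proof.* Let $d$ be the difference of two functions $\tau_{ij}$ that share an index. Up to a constant, $d$ is a combination of three functions $h_i$ whose coefficients sum to zero. Since $h_i''=-1/(f_i^0+t)$, in the interior of $I$ the function $d''$ is a polynomial of degree at most one divided by a positive product.

By Rolle's theorem, $d$ is identically zero or has at most three zeros. Also, $I$ splits into at most two parts, on each of which $d$ is convex or concave. Binary searches, first on successive differences and then on values, therefore determine the sign pattern of $d$ on the integers in $O(\log N)$ time.

Let $J_i(t)$ be the least $j$ maximizing $\tau_{ij}(t)$, and let $K_j(t)$ be the least $i$ minimizing it. Suppose that $J_i$ alternated between $j<j'$ at eight integers. Then $\tau_{ij}-\tau_{ij'}$ would be alternately nonnegative and negative. It would have at least four zeros without vanishing identically, which is impossible.

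The successive values of $J_i$ thus form a Davenport–Schinzel sequence of order six. Such a sequence on $r\ge2$ symbols has length $O(r\log r)$ (Szemerédi 74; see Sharir & Agarwal 95). The argument applies to every subset of the indices $j$. We can therefore compute $J_i$ in $\tilde O(\ell)$ time by halving the index set, recursing, and merging the results with the sign procedure above. The same holds for $K_j$.

Call $(i,j)$ *mutual* at $t$ if $J_i(t)=j$ and $K_j(t)=i$. A mutual pair is a saddle point of the matrix $(\tau_{ij}(t))$, so it satisfies $\tau_{ij}(t)=\tau(t)$.

A mutual pair always exists. To see this, extend the lines (4) to all real $\lambda$. At $\lambda=\tau(t)$, their minima over $x^+$ and over $x^-$ are equal. Let $i$ and $j$ be the least minimizers in the two halves. Then $\tau_{ij'}(t)\le\tau(t)$ for every $j'$, with equality exactly when $j'$ is a minimizer, so $J_i(t)=j$. Symmetrically, $K_j(t)=i$.

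Now sweep through the $\tilde O(\ell^2)$ changes of all the $J_i$ and $K_j$ in order of $t$, keeping the set of mutual pairs. Each change removes at most one pair and adds at most one. After all changes at a given $t$, record any pair in the set. □

We apply Lemma 3 to every run of $B_x$. This gives a selector that remains valid as long as $x$ is frozen: we read $t$ from one current count, look up the run and the pair, and compare $\lambda$ with $\tau_{ij}(t)$.

### D.3 The Running Time

At the start of a phase, we build everything from the bottom up. Segments with at most $\ell$ positions receive the selectors of Section D.2, and longer ones receive explicit selectors. By (2), this takes $\tilde O(N\ell^2)=\tilde O(N+D\sqrt N)$ time.

On an update at $a$, the $H$-ancestors of $a$ cease to be frozen. We visit the affected nodes other than frozen segments. This set is closed under taking parents, so a search from the root finds it. From the bottom up, we give its segments new explicit selectors and rebuild the tables at the $H$-ancestors of $a$. All other tables and selectors remain valid, by Lemma 2 and Section D.2.

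The tables take $\tilde O(w)$ time. The visited nodes are of two kinds.

- The $H$-ancestors of nouns updated in this phase number $O(w\log N)$.
- The others are shifted segments with more than $\ell$ positions. At any one depth of $H$, these are disjoint sets of proper $T$-ancestors of $a$. They therefore number $O((D/\ell)\log N)$.

Including the rebuilding, the amortized time is

$$\tilde O\big(w+D/\ell+N\ell^2/w\big)=\tilde O\big(\sqrt N+N^{1/4}\sqrt D\big).\qquad\square$$

## E Proof of Proposition 4

We encode the columns of a matrix by consecutive sample sizes. This requires fine control of costs by small integer counts, which we obtain from finite differences, as in the classical Prouhet–Tarry–Escott problem.

**Lemma 4** *Fix an integer $K\ge2$. For every sufficiently large integer $X$ and every $\lambda^*\in[1,\sqrt X]$, there is $b=\Theta(X^2)$ with the following property. For each $z\in[-1,1]$, we can compute in $O(X^2)$ time counts $f_1,\dots,f_b$ with sum $bX$ such that*

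$$\sum_i f_i\ln(f_i/X)=(b+1)\lambda^*+z+O(X^{1-K}).$$

*The counts for any two values of $z$ differ by $O(X^2)$ updates.*

We call these $b$ leaves a *dial* with *setting* $z$.

*Proof.* Let $\phi(f)=f\ln(f/X)$. For $2\le k\le K$, a *switch of order $k$* consists of $2^{k-1}$ leaves. In one state, $\binom kj$ of them have count $X+j$ for each even $j$. In the other state, the same holds for each odd $j$.

The two states have the same total count and differ by $O(1)$ updates. Their sums of $\phi$ differ by a $k$th finite difference, whose absolute value is

$$\delta_k=(k-2)!/\xi^{k-1}\quad\text{for some }\xi\in[X,X+k].$$

Take $X^2$ switches of each order, all in the state with the smaller sum. For large $X$, we have $X^2\delta_2\ge X/2$ and $X^2\delta_{k+1}\ge\delta_k$. Flipping switches greedily, in increasing order of $k$, therefore raises $\sum\phi$ by any desired amount in $[0,X/2]$, with error less than $\delta_K$.

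Add $O(X^2)$ leaves of count $X-1$ to make the mean count $X$. Call $\sum\phi-(b+1)\lambda^*$ the *balance*, where $b$ is the current number of leaves and no switch is flipped. Since $\phi(X+d)=d+O(1/X)$ for bounded $d$, we have $\sum\phi=O(X)$. The balance is thus negative and of magnitude $O(X^2\lambda^*)$.

A pair of leaves with counts $2X$ and $0$ raises the balance by $2X\ln2-2\lambda^*=\Theta(X)$. Add such pairs until the balance is positive, which takes $O(X\lambda^*)$ pairs. A leaf of count $X$ lowers the balance by $\lambda^*$. Add $O(X)$ of these, until it lies in $(-1-\lambda^*,-1]$.

The mean is still $X$, and any setting now requires an increase in $[0,\lambda^*+2]\subseteq[0,X/2]$. □

**Parameters.** Let $M$ be a $q\times q$ zero-one matrix, with $q$ large. Put

$$X=\lceil q^{\varepsilon/4}\rceil,\qquad m_0=q^2X^4,\qquad\lambda^*=\lambda_{m_0},\qquad y_t=\lambda_{m_0+t}-\lambda^*\quad(0\le t\le q+1).$$

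Then $y_t=O(q/m_0)$ and $y_t-y_{t-1}=\Theta(1/m_0)=\Omega(q^{-3})$. Choose a constant $K$ with $X^{1-K}\le q^{-9}$. We will use $O(q^2)$ dials, so treating their settings as exact alters the cost of any cut by $O(q^{-7})$. The formulas below use exact settings, with $0\le y\le y_{q+1}$.

**The thesaurus.** A *plain leaf* has count $X$. The children of a *regular node* are the leaves of $r$ dials together with $r+1$ further nodes, each of which is regular or a plain leaf. A regular node or plain leaf $v$ has $c_v=-f_v\ln X$. For such $v$, define

$$R_v(y)=F_v(\lambda^*+y)-c_v-\lambda^*.$$

A plain leaf has $R_v(y)=y$. The leaves of a dial, taken as separate classes, cost $-bX\ln X-\lambda^*+by-z$. At a regular node, (1) therefore becomes

$$R_v(y)=\min\Big\{y,\ \sum_uR_u(y)+rby-\sum z\Big\},\tag{5}$$

where the sums run over its $r+1$ further children and its $r$ dials. We use three levels of regular nodes.

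*Cell $(i,j)$* has two plain leaves and one dial, set to $(b+1)M_{ij}y_j\in[0,1]$. By (5),

$$R_{ij}(y)=y+(b+1)M_{ij}\min\{0,y-y_j\}.$$

*Row $i$* has the cells $(i,1),\dots,(i,q)$ and $q-1$ dials. For an input vector $\alpha\in\{0,1\}^q$, one dial is set to $\alpha_i-\frac12$ and the others to 0. Let

$$\rho_i(y)=\sum_jR_{ij}(y)+(q-1)by.$$

Since $|\rho_i(y)|=O(q^2b/m_0)=O(X^{-2})$, equation (5) gives $R_i(y)=\rho_i(y)-\frac12$ if $\alpha_i=1$, and $R_i(y)=y$ otherwise.

*The top node* has the $q$ rows, $q+2$ plain leaves and $2q+1$ dials. Of these dials, $q$ are set to the numbers $R_i(0)\in[-1,1]$. The others have settings $z_1,\dots,z_{q+1}$. At this node, the second entry of (5) minus the first is $V(y)-\sum_tz_t$, where

$$V(y)=\sum_i\big(R_i(y)-R_i(0)\big)+\big(q+1+(2q+1)b\big)y.$$

We have $V(0)=0$. On $[y_{t-1},y_t]$, the function $V$ is linear with an integer slope $\sigma_t=O(q^2b)$, and

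$$\sigma_j-\sigma_{j+1}=(b+1)\sum_i\alpha_iM_{ij}.\tag{6}$$

The top node holds $\Theta(q^2X^3)$ observations. The root has three children: the top node, a padding leaf that brings the sample size to $m_0$, and a node with $2m_0$ unobserved leaves. The depth is four, $N=\Theta(q^2X^4)$, and the sample size will remain below $N$.

The root alone has nonnegative cost, whereas the cut formed by its children has cost at most $-f_{\rm top}\ln X+3\lambda<-1$. The root is thus always split. A class query on a noun under the top node tells us whether the top node belongs to the cut. It therefore gives the sign of $V(y)-\sum_tz_t$, unless this quantity has magnitude $O(q^{-7})$.

**Multiplying by one vector.** The numbers $\rho_i(0)$ are computed in advance. Given $\alpha$, we set the $2q$ dials that depend on it, set every $z_t$ to 0, and return the sample size to $m_0$. For $t=1,\dots,q+1$, we then proceed as follows, maintaining $\sum_{t'<t}z_{t'}=V(y_{t-1})$.

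1. Add one observation at the padding leaf. A class query now compares $z_t$ with $\sigma_t(y_t-y_{t-1})$, a number of magnitude $O(X^{-2})$.
2. Bisect on $z_t\in[-1,1]$ for $O(\log q)$ steps. Each completed change of setting preserves the sample size. We obtain $\sigma_t(y_t-y_{t-1})$ to within $O(q^{-7})$, and hence $\sigma_t$ to within $O(q^{-4})$.
3. Round to obtain $\sigma_t$ exactly, and set $z_t=\sigma_t(y_t-y_{t-1})$.

Equation (6) now gives $\alpha^{\mathsf T}M$. The reduction needs only $O(\log q)$ bits of precision. It uses $O(qX^2\log q)$ updates and queries, so the time per vector is

$$O\big(qX^2\log q\cdot(qX^2)^{1-2\varepsilon}\big)=O(q^{2-\varepsilon}\log q),$$

apart from a single additive term $q^{O(1)}$.

**Multiplying by $n$ vectors.** Divide the transpose of the given $n\times n$ matrix into $q\times q$ blocks, with $q=\lceil n^\gamma\rceil$, and keep one structure per block. The total time is

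$$O\big((n/q)^2\,(q^{O(1)}+nq^{2-\varepsilon}\log q)\big).$$

For a sufficiently small constant $\gamma>0$, this is $O(n^{3-\gamma\varepsilon/2})$. □

## References

- J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
- J. Basch, L. Guibas and J. Hershberger. Data structures for mobile data. *J. Algorithms*, 1999.
- M. Bender and M. Farach-Colton. The LCA problem revisited. *LATIN*, 2000.
- M. Bender and M. Farach-Colton. The level ancestor problem simplified. *Theoret. Comput. Sci.*, 2004.
- L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. 1984.
- M. Bressan, G. Damay and M. Sozio. Fully-dynamic decision trees. *AAAI*, 2023.
- J. Carlson and D. Eppstein. The weighted maximum-mean subtree and other bicriterion subtree problems. *SWAT*, 2006.
- I. Csiszár and Z. Talata. Context tree estimation for not necessarily finite memory processes, via BIC and MDL. *IEEE Trans. Inform. Theory*, 2006.
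- E. Gilbert and E. Moore. Variable-length binary encodings. *Bell System Tech. J.*, 1959.
- D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.
- M. Henzinger, S. Krinninger, D. Nanongkai and T. Saranurak. Unifying and strengthening hardness for dynamic problems via the online matrix-vector multiplication conjecture. *STOC*, 2015.
- H. Li. *A Probabilistic Approach to Lexical Semantic Knowledge Acquisition and Structural Disambiguation*. arXiv:cs/9812001, 1998.
- H. Li and N. Abe. Generalizing case frames using a thesaurus and the MDL principle. arXiv:cmp-lg/9507011, 1995. Journal version in *Computational Linguistics*, 1998.
- M. Sharir and P. Agarwal. *Davenport–Schinzel Sequences and Their Geometric Applications*. 1995.
- D. Sleator and R. Tarjan. A data structure for dynamic trees. *J. Comput. System Sci.*, 1983.
- E. Szemerédi. On a problem of Davenport and Schinzel. *Acta Arith.*, 1974.
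- F. Willems, Y. Shtarkov and T. Tjalkens. The context-tree weighting method: basic properties. *IEEE Trans. Inform. Theory*, 1995.
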